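\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mr}{\mathcal{M}_{\bm{r}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RO}{\mathcal{R}_{\Omega}}
\newcommand{\bA}{{\bm{A}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\bY}{{\bm{Y}}}
\newcommand{\bZ}{{\bm{Z}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\bE}{{\bm{E}}}
\newcommand{\bD}{{\bm{\Delta}}}
\newcommand{\unf}[1]{^{\langle #1 \rangle}}
\newcommand{\TTSVD}{\text{\rm TT-SVD}_{\bm{r}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

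\title{Tensor train completion: a short proof of local recovery\\ via a mixed projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budzinskiy and Zamarashkin determined how many random entries suffice for Riemannian gradient descent to complete a tensor train from a nearby starting point. We give a short proof of their result, with the same or better constants. The column spaces of the iterate's unfoldings and the row spaces of the solution's unfoldings define one orthogonal projection, which fixes both tensors and is close to both tangent projections. It follows that the rescaled gradient approximates the error, and contraction takes one more line. The proof needs no parametrization of the tangent space and no splitting of the error into tangent and normal parts.
\end{abstract}

\tableofcontents

\section{Introduction}

A tensor of low tensor train (TT) rank \cite{Oseledets} has far fewer parameters than entries, so one may hope to reconstruct it from a small random sample. A standard method is the Riemannian gradient descent (RGD) on the manifold $\Mr$ of tensors of TT rank $\bm{r}$ \cite{Steinlechner}. Local recovery guarantees for it were obtained by Budzinskiy and Zamarashkin \cite{BZ}, who extended the matrix results of Wei, Cai, Chan, and Leung \cite{Wei} and of Cand\`es and Recht \cite{CandesRecht, Recht}. The purpose of this paper is to prove these guarantees more simply.

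Let $\bA \in \Mr \subset \Real^{n_1 \times \ldots \times n_d}$ be the unknown tensor and $N = n_1 \ldots n_d$. The observed multi-indices form a nonempty list $\Omega$, possibly with repetitions, of density $\rho = |\Omega| / N$. The sampling operator is $\RO \bZ = \sum_{\omega \in \Omega} \bZ(\omega) \bE_\omega$, where $\bE_\omega$ are the canonical basis tensors. With $\cP_\bX$ the orthogonal projection onto the tangent space $T_\bX \Mr$, the RGD is
\begin{equation}\label{eq:rgd}
    \bX_{t+1} = \TTSVD(\bX_t - \alpha_t \bY_t), \quad \bY_t = \cP_{\bX_t} \RO (\bX_t - \bA), \quad \alpha_t = \frac{\| \bY_t \|_F^2}{\langle \RO \bY_t, \bY_t \rangle_F}.
\end{equation}
If an iterate equals $\bA$, the sequence stays there. The key hypothesis is the \textit{restricted isometry property (RIP)} on the tangent space at the solution,
\begin{equation}\label{eq:rip}
    \| \cP_\bA - \rho^{-1} \cP_\bA \RO \cP_\bA \| < \varepsilon.
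\end{equation}
Let $\sigma_k$ be the smallest positive singular value of the $k$-th unfolding of $\bA$, and let $\sigma_{\min}(\bA)$ be the harmonic mean of $\sigma_1, \ldots, \sigma_{d-1}$. We measure the distance to $\bA$ by
\begin{equation*}
    \tau(\bX) = \sum_{k=1}^{d-1} \frac{\| \bX - \bA \|_F}{\sigma_k} = (d-1) \frac{\| \bX - \bA \|_F}{\sigma_{\min}(\bA)}, \qquad \tau_t = \tau(\bX_t).
\end{equation*}
The main result of \cite{BZ} has a deterministic and a probabilistic half. The coherences $\mu_I$ and $\mu_C$ in the second half are defined in Section~\ref{section:notation}.

\begin{theorem}[\cite{BZ}, Theorem 3.3]\label{theorem:bz_convergence}
Let \eqref{eq:rip} hold, let $\| \RO \| \leq C$, and put
\begin{equation*}
    \varepsilon_t = \varepsilon + (2 + 4C\rho^{-1}) \tau_t, \qquad \beta_t = (1 + \sqrt{d-1}) \left[ \frac{2\varepsilon_t}{1 - \varepsilon_t} + \left( 1 + \frac{C}{1 - \varepsilon_t} \right) \tau_t \right].
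\end{equation*}
Whenever $\bX_t \in \Mr$ and $\varepsilon_t < 1$, one has $\| \bX_{t+1} - \bA \|_F \leq \beta_t \| \bX_t - \bA \|_F$. Moreover, let $\varepsilon < (3 + 2\sqrt{d-1})^{-1}$ and take $\bX_0 \in \Mr \setminus \{ \bA \}$ with
\begin{equation}\label{eq:bz_radius}
    \tau_0 < \min\left( \frac{1 - \varepsilon}{2 + 4C\rho^{-1}},\ \frac{\frac{1 - \varepsilon}{1 + \sqrt{d-1}} - 2\varepsilon}{5 + C + 8C\rho^{-1} + \frac{2 + 4C\rho^{-1}}{1 + \sqrt{d-1}} - \varepsilon} \right).
\end{equation}
Then $\beta_0 < 1$ and $\| \bX_{t+1} - \bA \|_F < \beta_0^{t+1} \| \bX_0 - \bA \|_F$ for all $t \geq 0$.
\end{theorem}

\begin{theorem}[\cite{BZ}, Theorems 3.5 and 3.8]\label{theorem:bz_rip}
Draw the elements of $\Omega$ independently and uniformly. Let $0 < \varepsilon < 1$, $\beta > 1$, and $n = \max_k n_k$. Either of the following conditions ensures \eqref{eq:rip} with probability at least $1 - 2n^{d(1-\beta)}$:
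\begin{align*}
    \mu_I(\bA) \leq \mu_0 \quad &\text{and} \quad |\Omega| \geq \frac{8}{3} \frac{\beta}{\varepsilon^2} \mu_0 \Big( n_1 r_1 + \mu_0 \sum_{k=2}^{d-1} r_{k-1} n_k r_k + r_{d-1} n_d \Big) d \log(n); \\
    \mu_C(\bA) \leq \mu_1 \quad &\text{and} \quad |\Omega| \geq \frac{8}{3} \frac{\beta}{\varepsilon^2} \mu_1^{d-1} \Big( \sum_{k=1}^{d} r_{k-1} n_k r_k \Big) d \log(n).
\end{align*}
\end{theorem}

We have written out three conditions that \cite{BZ} uses tacitly: $\varepsilon_t < 1$, without which $\beta_t$ can be negative; $\bX_0 \neq \bA$, which the strict inequality requires; and $\varepsilon < 1$.

The idea of our proof is easiest to see for matrices. If $P$ and $Q$ project onto the column and row spaces of a rank-$r$ matrix, the tangent projection at that matrix is
\begin{equation}\label{eq:matrix}
    Z \mapsto Z - (I - P) Z (I - Q).
\end{equation}
In general, the error $X - A$ is tangent neither at $X$ nor at $A$. For this reason, the proofs in \cite{Wei, BZ} split off its normal part, show that this part is of second order, and track it through the iteration. Now take $P$ from $X$ and $Q$ from $A$. The map \eqref{eq:matrix} is still an orthogonal projection. It fixes $X$ because $(I - P) X = 0$, and it fixes $A$ because $A (I - Q) = 0$. Its range therefore contains the error \textit{exactly}, and it differs from either tangent projection in only one factor.

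For tensor trains, we carry this out in three steps:
\begin{enumerate}
    \item construct the mixed projection and compare it with the two tangent projections;
    \item deduce that $\rho^{-1} \bY_t \approx \bX_t - \bA$ and $\rho \alpha_t \approx 1$, which gives Theorem~\ref{theorem:bz_convergence};
    \item bound the diagonal of the same projection for $\bX = \bA$, which gives Theorem~\ref{theorem:bz_rip}.
\end{enumerate}
Section~\ref{section:notation} fixes the notation and states the results we import. Section~\ref{section:contrib} contains our statements and relates them to earlier work, and Section~\ref{section:proofs} contains the proofs. In Section~\ref{section:discussion}, we list which parts of the original argument have disappeared and which remain. Appendix~\ref{section:order_free}, which is not needed for Theorems~\ref{theorem:bz_convergence} and~\ref{theorem:bz_rip}, removes the factor $1 + \sqrt{d-1}$ from the rate.

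\section{Notation and preliminaries}\label{section:notation}

Tensors are bold, and operators on tensors are calligraphic. We write $\| \cdot \|_F$ for the Frobenius norm, $\| \cdot \|$ for the operator norm it induces, $\| \cdot \|_2$ for the Euclidean and spectral norms, and $B^+$ for the pseudoinverse of a matrix $B$.

Let $d \geq 2$. The unfolding $X\unf{k}$ of $\bX$ is the matrix with row index $(i_1, \ldots, i_k)$ and column index $(i_{k+1}, \ldots, i_d)$. The set $\Mr$ consists of the tensors with $\operatorname{rank} X\unf{k} = r_k \geq 1$ for $1 \leq k \leq d-1$, and $r_0 = r_d = 1$. It is a smooth embedded submanifold \cite{Holtz, UV} of dimension
\begin{equation}\label{eq:dim}
    D = \sum_{k=1}^{d} r_{k-1} n_k r_k - \sum_{k=1}^{d-1} r_k^2.
\end{equation}
For any $\bZ$, the tensor $\TTSVD(\bZ)$ has TT rank at most $\bm{r}$ and satisfies (\cite{Oseledets}, Theorem 2.2)
\begin{equation}\label{eq:ttsvd}
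    \| \TTSVD(\bZ) - \bZ \|_F^2 \leq \sum_{k=1}^{d-1} \ \min_{\operatorname{rank} B \leq r_k} \| Z\unf{k} - B \|_F^2.
\end{equation}
The choice $B = A\unf{k}$ and the triangle inequality give
\begin{equation}\label{eq:quasi}
    \| \TTSVD(\bZ) - \bA \|_F \leq (1 + \sqrt{d-1}) \| \bZ - \bA \|_F.
\end{equation}

For $1 \leq k \leq d-1$, let $\cP_{\leq k}^\bX$ multiply the $k$-th unfolding of its argument on the left by the orthogonal projection onto the column space of $X\unf{k}$. Let $\cP_{>k}^\bX$ multiply it on the right by the orthogonal projection onto the row space. Put $\cP_{\leq 0}^\bX = \cP_{>d}^\bX = \Id$. These orthogonal projections have three elementary properties.
\begin{enumerate}[label=(P\arabic*)]
    \item\label{p:fix} All of them fix $\bX$.
    \item\label{p:nest} As $k$ grows, the range of $\cP_{\leq k}^\bX$ shrinks and the range of $\cP_{>k}^\bX$ expands. Indeed, a column of $X\unf{k}$ is made of $n_k$ columns of $X\unf{k-1}$, and a row of $X\unf{k-1}$ is made of $n_k$ rows of $X\unf{k}$.
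    \item\label{p:commute} For $j \leq k$ and any $\bX, \bA$, the operators $\cP_{\leq j}^\bX$ and $\cP_{>k}^\bA$ act on disjoint groups of indices. So they commute, and their product is the Kronecker product of the two matrix projections with the identity on the indices $j+1, \ldots, k$.
\end{enumerate}
We also use the textbook identity $\| P - Q \|_2 = \| (I - Q) P \|_2$ for orthogonal projections of equal rank (\cite{GVL}, Theorem 2.5.1).

The coherence of an $s$-dimensional subspace of $\Real^m$ with orthogonal projection $P$ is $\frac{m}{s} \max_i P(i,i)$ \cite{CandesRecht}. Let $\mu_{\leq k}$ and $\mu_{>k}$ be the coherences of the column and row spaces of $A\unf{k}$, and put $\mu_{\leq 0} = \mu_{>d} = 1$. The \textit{interface coherence} $\mu_I(\bA)$ is the largest of these numbers. Next, take left- and right-orthogonal TT representations
\begin{equation*}
    \bA(i_1, \ldots, i_d) = U_1(i_1) \ldots U_{d-1}(i_{d-1}) G_d(i_d) = G_1(i_1) V_2(i_2) \ldots V_d(i_d),
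\end{equation*}
in which the $k$-th factors are $r_{k-1} \times r_k$ matrices, $\sum_i U_k(i)^T U_k(i) = I$, and $\sum_i V_k(i) V_k(i)^T = I$. The \textit{core coherence} $\mu_C(\bA)$ of \cite{BZ} is the largest of the numbers
\begin{equation*}
    \frac{r_{k-1} n_k}{r_k} \| U_k(i) \|_2^2 \quad (1 \leq k \leq d-1), \qquad \frac{r_k n_k}{r_{k-1}} \| V_k(i) \|_2^2 \quad (2 \leq k \leq d).
\end{equation*}
Our argument works for every choice of the two representations.

The last imported result is the matrix Chernoff inequality (\cite{Tropp}, Theorem 1.1). Let $M$ be a sum of independent positive semidefinite $D \times D$ matrices, each of norm at most $R$, and let $\mathbb{E} M = I$. Then, for $0 < \varepsilon < 1$ and $h(x) = (1+x) \log(1+x) - x$,
\begin{equation}\label{eq:chernoff}
    \Prob\{ \| M - I \|_2 \geq \varepsilon \} \leq D e^{-h(\varepsilon)/R} + D e^{-h(-\varepsilon)/R} \leq 2D \exp\left( -\frac{3\varepsilon^2}{8R} \right).
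\end{equation}
The second inequality holds because $h(x)/x^2 = \int_0^1 \frac{1-u}{1+ux}\, du$ decreases in $x$ and $h(1) > 3/8$.

\section{Our contributions}\label{section:contrib}

\subsection{Mixed projection and curvature bound}

For $\bX, \bA \in \Mr$, define the \textit{mixed projection}
\begin{equation}\label{eq:mixed}
    \cS_{\bX,\bA} = \sum_{k=1}^{d} \cP_{\leq k-1}^\bX \cP_{>k}^\bA - \sum_{k=1}^{d-1} \cP_{\leq k}^\bX \cP_{>k}^\bA.
\end{equation}
For $d = 2$, this is the map \eqref{eq:matrix}. One lemma contains all the geometry we need.

\begin{lemma}\label{lemma:mixed}
For all $\bX, \bA \in \Mr$, the operator $\cS = \cS_{\bX,\bA}$ is an orthogonal projection, and
\begin{equation*}
    \cS \bX = \bX, \qquad \cS \bA = \bA, \qquad \| \cS - \cP_\bX \| \leq \tau(\bX), \qquad \| \cS - \cP_\bA \| \leq \tau(\bX).
\end{equation*}
In particular, $\cS_{\bA,\bA} = \cP_\bA$.
\end{lemma}

The equality $\cS_{\bA,\bA} = \cP_\bA$ is the formula of Lubich, Oseledets, and Vandereycken (\cite{LOV}, Corollary 3.2). It is an input in \cite{BZ} and a by-product here. The two curvature bounds of \cite{BZ} (Lemma 3.1), which have separate proofs there, are immediate:
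\begin{equation*}
    \| \cP_\bX - \cP_\bA \| \leq 2\tau(\bX), \qquad \| (\Id - \cP_\bX) \bA \|_F = \| (\cS - \cP_\bX)(\bA - \bX) \|_F \leq \tau(\bX) \| \bX - \bA \|_F.
\end{equation*}
Estimates of these two kinds are also proved in \cite{LRSV, CLX, BEU}.

The construction has precedents. The expansion of $\cP_\bX - \cP_\bA$ in \cite{BZ} (Section 4.1) amounts to adding the two differences in Lemma~\ref{lemma:mixed}, although the intermediate operator is not singled out. Left and right bases taken from different tensors occur in the projector-splitting integrator \cite{LOV} and in the description of domain-wall excitations of matrix product states \cite{Haegeman}. That $\bX - \bA$ lies in the range of $\cS$ is a coordinate-free form of the familiar telescoping of a difference of two products of cores (see, e.g., \cite{QWZ}). Our contribution is to base the convergence proof on $\cS$, which we have not seen done before.

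\subsection{Local convergence of Riemannian gradient descent}

The mixed projection leads to a shorter and sharper form of Theorem~\ref{theorem:bz_convergence}.

\begin{theorem}\label{theorem:convergence}
Let \eqref{eq:rip} hold, let $\| \RO \| \leq C$, and put $\eta_t = \varepsilon + 4C\rho^{-1} \tau_t$. If $\bX_t \in \Mr$ and $\eta_t < 1$, then the step \eqref{eq:rgd} is well defined and
\begin{equation*}
    \| \bX_{t+1} - \bA \|_F \leq q_t \| \bX_t - \bA \|_F, \qquad q_t = (1 + \sqrt{d-1}) \frac{2\eta_t}{1 - \eta_t}.
\end{equation*}
If $\bX_0 \in \Mr$ and $\eta_0 < (3 + 2\sqrt{d-1})^{-1}$, which is to say $\eta_0 < 1$ and $q_0 < 1$, then all iterates lie in $\Mr$ and $\| \bX_t - \bA \|_F \leq q_0^t \| \bX_0 - \bA \|_F$.
\end{theorem}

In \cite{BZ}, the iterates are assumed to keep their TT rank; here this is a conclusion. Also, the second summand of $\beta_t$ is absent from $q_t$. This settles a small point in the original proof. The step size there is of order $\rho^{-1}$, so following the proof literally gives $C\rho^{-1}/(1 - \varepsilon_t)$ in that summand rather than $C/(1 - \varepsilon_t)$. Theorem~\ref{theorem:convergence} shows that the stated, smaller $\beta_t$ is correct.

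The other analyses of the RGD for TT completion that we know concern modified methods: trimmed \cite{CLX}, preconditioned \cite{Bian}, or online \cite{Online}. For matrices, Cai, Lu, and You (\cite{CLY}, Section 4.1) write the tangent step as a sum of two error terms, much as in \eqref{eq:contraction} below. They compare the step with the tangent part of the error and then use an exactness property of the orthographic retraction.

\subsection{Recovery guarantees}

Both coherence assumptions enter only through the number
\begin{equation*}
    \nu = \sum_{k=1}^{d} \mu_{\leq k-1}\, \mu_{>k}\, r_{k-1} n_k r_k.
\end{equation*}

\begin{theorem}\label{theorem:rip}
Draw the elements of $\Omega$ independently and uniformly, and let $0 < \varepsilon < 1$. Then the RIP \eqref{eq:rip} fails with probability at most $2D \exp\big( -3\varepsilon^2 |\Omega| / (8\nu) \big)$.
\end{theorem}

This half follows the method of \cite{Recht, BZ}, with two small changes. The Chernoff inequality replaces the Bernstein inequality, so there is no variance to compute. We also apply it inside the tangent space, so the prefactor is $D$ instead of $N$.

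\section{Proofs of main results}\label{section:proofs}

\subsection{Mixed projection and curvature bound}

\begin{proof}[Proof of Lemma~\ref{lemma:mixed}]
Using \ref{p:commute}, group the terms of \eqref{eq:mixed} in two ways:
\begin{align}
    \cS_{\bX,\bA} &= \cP_{\leq d-1}^\bX + \sum_{k=1}^{d-1} \cP_{>k}^\bA \big( \cP_{\leq k-1}^\bX - \cP_{\leq k}^\bX \big) \label{eq:left} \\
    &= \cP_{>1}^\bA + \sum_{k=1}^{d-1} \cP_{\leq k}^\bX \big( \cP_{>k+1}^\bA - \cP_{>k}^\bA \big). \label{eq:right}
\end{align}
By \ref{p:nest}, every bracket is an orthogonal projection. In \eqref{eq:left}, the brackets and $\cP_{\leq d-1}^\bX$ have mutually orthogonal ranges, and each bracket commutes with its prefactor. Hence $\cS$ is an orthogonal projection. By \ref{p:fix}, formula \eqref{eq:left} gives $\cS \bX = \bX$ and formula \eqref{eq:right} gives $\cS \bA = \bA$.

Only the prefactors depend on $\bA$ in \eqref{eq:left}, and only the prefactors depend on $\bX$ in \eqref{eq:right}. Therefore
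\begin{equation*}
    \| \cS - \cS_{\bX,\bX} \| \leq \sum_{k=1}^{d-1} \| \cP_{>k}^\bA - \cP_{>k}^\bX \|, \qquad \| \cS - \cS_{\bA,\bA} \| \leq \sum_{k=1}^{d-1} \| \cP_{\leq k}^\bA - \cP_{\leq k}^\bX \|.
\end{equation*}
Both sums are at most $\tau(\bX)$, by the standard perturbation argument also used in \cite{Wei, BZ}. Namely, if $P$ and $Q$ project onto the column spaces of $A\unf{k}$ and $X\unf{k}$, then
\begin{equation*}
    \| P - Q \|_2 = \| (I - Q) P \|_2 = \big\| (I - Q) (A\unf{k} - X\unf{k}) (A\unf{k})^+ \big\|_2 \leq \| \bX - \bA \|_F / \sigma_k,
\end{equation*}
and transposition gives the same bound for the row spaces.

It remains to identify $\cS_{\bA,\bA}$. By what we have shown,
\begin{equation*}
    (\Id - \cS_{\bA,\bA})(\bX - \bA) = (\cS - \cS_{\bA,\bA})(\bX - \bA) = O(\| \bX - \bA \|_F^2).
\end{equation*}
Letting $\bX$ tend to $\bA$ along smooth curves in $\Mr$, we see that the range of $\cS_{\bA,\bA}$ contains $T_\bA \Mr$. By \ref{p:commute}, the terms of \eqref{eq:mixed} have traces $r_{k-1} n_k r_k$ and $r_k^2$, so this range has the dimension $D$ given in \eqref{eq:dim}. Thus $\cS_{\bA,\bA} = \cP_\bA$, and likewise $\cS_{\bX,\bX} = \cP_\bX$.
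\end{proof}

\subsection{Local convergence of Riemannian gradient descent}\label{section:proof_convergence}

\begin{proof}[Proof of Theorem~\ref{theorem:convergence}]
We drop the index $t$ and may assume that $\bD = \bX - \bA \neq 0$. Put $K = C\rho^{-1}$ and $\cG = \rho^{-1} \RO - \Id$. The diagonal operator $\rho^{-1} \RO$ has entries in $[0, K]$ with mean $1$, so $K \geq 1$ and $\| \cG \| \leq K$. The RIP says that $\| \cP_\bA \cG \cP_\bA \| < \varepsilon$. By Lemma~\ref{lemma:mixed}, replacing one of the outer factors by $\cS$ costs at most $K\tau$, and replacing one by $\cP_\bX$ costs at most $2K\tau$. Hence
\begin{equation*}
    \| \cP_\bX \cG \cS \| \leq \varepsilon + 3K\tau, \qquad \| \cP_\bX \cG \cP_\bX \| \leq \varepsilon + 4K\tau = \eta.
\end{equation*}
Let $\bW = \rho^{-1} \bY = \cP_\bX (\Id + \cG) \bD$ be the rescaled gradient. Since $\cS \bD = \bD$,
\begin{equation}\label{eq:gradient}
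    \| \bW - \bD \|_F = \| (\cP_\bX - \cS) \bD + \cP_\bX \cG \cS \bD \|_F \leq (\tau + \varepsilon + 3K\tau) \| \bD \|_F \leq \eta \| \bD \|_F.
\end{equation}
In particular, $\bW \neq 0$. Since $\cP_\bX \bW = \bW$, the number $\lambda = 1 + \langle \cG \bW, \bW \rangle_F / \| \bW \|_F^2$ satisfies $|\lambda - 1| \leq \eta < 1$. So the step size $\alpha = (\rho\lambda)^{-1}$ is well defined, $\alpha \bY = \bW / \lambda$, and
\begin{equation}\label{eq:contraction}
    \| \bX - \alpha \bY - \bA \|_F = \frac{\| (\lambda - 1) \bD - (\bW - \bD) \|_F}{\lambda} \leq \frac{2\eta}{1 - \eta} \| \bD \|_F.
\end{equation}
Together with \eqref{eq:quasi}, this is the one-step bound.

Now let $\eta_0 < 1$ and $q_0 < 1$, and suppose that $\bX_t \in \Mr$ and $\tau_t \leq \tau_0$. Then $q_t \leq q_0$, so $\tau_{t+1} \leq \tau_0 < 1$. It follows that $\| \bX_{t+1} - \bA \|_F < \sigma_k$ for every $k$, so the $k$-th unfolding of $\bX_{t+1}$ has rank at least $r_k$. After TT-SVD its rank is at most $r_k$. Thus $\bX_{t+1} \in \Mr$, and induction finishes the proof.
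\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:bz_convergence}]
Since $\eta_t \leq \varepsilon_t < 1$, we have $q_t \leq \beta_t$, strictly if $\bX_t \neq \bA$. This gives the first claim. The two bounds in \eqref{eq:bz_radius} rearrange to
\begin{equation*}
    \varepsilon_0 < 1, \qquad 2\varepsilon_0 + (1 - \varepsilon + C) \tau_0 < \frac{1 - \varepsilon_0}{1 + \sqrt{d-1}}.
\end{equation*}
Replacing $1 - \varepsilon$ by the smaller number $1 - \varepsilon_0$ turns the second inequality into $\beta_0 < 1$. Hence $q_0 < \beta_0 < 1$, and Theorem~\ref{theorem:convergence} gives the second claim.
\end{proof}

\subsection{Recovery guarantees}

\begin{proof}[Proof of Theorem~\ref{theorem:rip}]
In formula \eqref{eq:mixed} for $\cP_\bA = \cS_{\bA,\bA}$, the subtracted terms are positive semidefinite and the other terms are Kronecker products. So, for every $\omega$,
\begin{equation*}
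    \| \cP_\bA \bE_\omega \|_F^2 = \langle \cP_\bA \bE_\omega, \bE_\omega \rangle_F \leq \sum_{k=1}^{d} \frac{\mu_{\leq k-1}\, r_{k-1}}{n_1 \ldots n_{k-1}} \cdot \frac{\mu_{>k}\, r_k}{n_{k+1} \ldots n_d} = \frac{\nu}{N}.
\end{equation*}
On the $D$-dimensional space $T_\bA \Mr$, the operator $\rho^{-1} \cP_\bA \RO \cP_\bA$ has expectation $\Id$. It is the sum over $\omega \in \Omega$ of the independent positive semidefinite operators $\rho^{-1} \langle\, \cdot\,, \cP_\bA \bE_\omega \rangle_F\, \cP_\bA \bE_\omega$, each of norm at most $\nu / |\Omega|$. Apply \eqref{eq:chernoff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:bz_rip}]
Since $D \leq n^d$, Theorem~\ref{theorem:rip} gives the required probability as soon as $|\Omega| \geq \frac{8}{3} \beta \varepsilon^{-2} \nu d \log(n)$. The first condition implies this directly, because $\mu_{\leq 0} = \mu_{>d} = 1$ and the other coherences are at most $\mu_0$.

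For the second condition, we use submultiplicativity as in \cite{BZ}. The matrix with rows $U_1(i_1) \ldots U_k(i_k)$ has $r_k$ orthonormal columns, as one sees by summing over $i_1, \ldots, i_k$ in turn. It is a left factor of $A\unf{k}$, so these columns are a basis of the column space. Hence
\begin{equation*}
    \mu_{\leq k} = \frac{n_1 \ldots n_k}{r_k} \max_{i_1, \ldots, i_k} \| U_1(i_1) \ldots U_k(i_k) \|_2^2 \leq \frac{n_1 \ldots n_k}{r_k} \prod_{j=1}^{k} \frac{\mu_1 r_j}{r_{j-1} n_j} = \mu_1^k.
\end{equation*}
Symmetrically, $\mu_{>k} \leq \mu_1^{d-k}$. Therefore $\nu \leq \mu_1^{d-1} \sum_{k=1}^d r_{k-1} n_k r_k$.
\end{proof}

The constant $C$ does not affect the sample size, and one may always take $C = \| \RO \|$, the largest multiplicity in $\Omega$. For completeness, we recover the value given in \cite{BZ} (Lemma 3.4) by the same union bound. Let $\rho \leq 1$, $n \geq 16$, $\beta > 1$, and $w e^w = d$. Put $x = d\beta \log(n) / w$ and $m = \lceil x \rceil$, so that $m \geq e^{1+w}$. Then
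\begin{equation*}
    \Prob\{ \| \RO \| \geq x \} \leq N \binom{|\Omega|}{m} N^{-m} \leq N (e/m)^m \leq n^d e^{-wx} = n^{d(1-\beta)}.
\end{equation*}

\section{Discussion}\label{section:discussion}

The shortest earlier proof of Theorems~\ref{theorem:bz_convergence} and~\ref{theorem:bz_rip} known to us is the original one (\cite{BZ}, Section 4). We keep its general plan, in which a RIP at $\bA$ is obtained by matrix concentration and then perturbed. We also keep the perturbation bound for singular subspaces, the quasi-optimality of TT-SVD, and the product bound for the cores. The following parts are no longer needed.
\begin{itemize}
    \item \textit{The description of tangent vectors by cores and gauge conditions, and the imported projection formula.} A trace count identifies the tangent projection. Cores are used only to handle $\mu_C$, whose definition involves them.
    \item \textit{The separate proof that the normal part of the error is of second order.} The error lies in the range of $\cS$, so a first-order comparison of projections is enough.
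    \item \textit{The four-term expansion of the step.} Its place is taken by \eqref{eq:gradient} and \eqref{eq:contraction}. Two of the four terms carried the normal part of the error, and their absence is why $q_t$ is simpler than $\beta_t$.
    \item \textit{The variance computation for the Bernstein inequality.}
\end{itemize}

The result is local, as it is in \cite{BZ}. The radius of convergence is proportional to $\rho / C$, which is very small for a sparse sample, and we do not construct a starting point. For matrices, a radius proportional to $\sqrt{\rho}$ is known \cite{Wei, CLY}. For the trimmed TT method, \cite{CLX} provides an initialization at the price of about $n^{d/2}$ samples. We have not revisited the companion results of \cite{BZ} on general measurements and on auxiliary subspaces.

\appendix
\section{A rate that does not depend on the number of dimensions}\label{section:order_free}

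With $r = \max_k r_k$, the sample size is summarized in \cite{BZ} as
\begin{equation}\label{eq:orders}
    |\Omega| \gtrsim \mu_0^2 d^2 r^2 n \log(n) \qquad \text{or} \qquad |\Omega| \gtrsim \mu_1^{d-1} d^2 r^2 n \log(n).
\end{equation}
This summary treats $\varepsilon$ as a constant, whereas Theorem~\ref{theorem:bz_convergence} requires $\varepsilon^{-2} > 4(d-1)$. To obtain \eqref{eq:orders} with a constant free of $d$, we remove the loss in \eqref{eq:quasi}. That TT-SVD loses nothing to first order is known from \cite{CLX}. For a tangent step, it follows from one matrix identity, a variant of the orthographic retraction \cite{AO}.

\begin{theorem}\label{theorem:order_free}
If $\eta_t \leq 1/3$ in Theorem~\ref{theorem:convergence}, the one-step bound holds with $3\eta_t / (1 - \eta_t)$ in place of $q_t$.
\end{theorem}
\begin{proof}
We keep the notation of Section~\ref{section:proof_convergence}. The step $-\alpha \bY = -\bW / \lambda$ is tangent at $\bX$, and its norm is at most $\frac{1+\eta}{1-\eta} \| \bD \|_F \leq 2 \| \bD \|_F$. Let $F$ be its $k$-th unfolding, $B = X\unf{k}$, and $Q = I - BB^+$. Curves in $\Mr$ unfold to curves of rank-$r_k$ matrices, so $F$ is tangent at $B$ to the manifold of such matrices. By \eqref{eq:matrix}, this means that $QF = QFB^+B$. Consequently,
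\begin{equation*}
    (B + QF) B^+ (B + F) = B + F + QFB^+F.
\end{equation*}
The left-hand side has rank at most $r_k$. By Weyl's inequality, $\| B^+ \|_2^{-1} \geq \sigma_k - \| \bD \|_F \geq (1 - \tau) \sigma_k$. So $B + F$ is within $4 \| \bD \|_F^2 / ((1 - \tau) \sigma_k)$ of a matrix of rank at most $r_k$. Now \eqref{eq:ttsvd} and $4\tau \leq \eta$ give
\begin{equation*}
    \| \TTSVD(\bX - \alpha \bY) - (\bX - \alpha \bY) \|_F \leq \frac{4\tau}{1 - \tau} \| \bD \|_F \leq \frac{\eta}{1 - \eta} \| \bD \|_F.
\end{equation*}
Add this to \eqref{eq:contraction}.
\end{proof}

\begin{corollary}
Let $p > 0$, and let $\Omega$ consist of at least $267\, \nu \log(2D/p)$ independent uniform multi-indices. With probability at least $1 - p$, for every $\bX_0 \in \Mr$ with $\tau_0 \leq \rho / (40 \| \RO \|)$ the iterates stay in $\Mr$ and
\begin{equation*}
    \| \bX_t - \bA \|_F \leq (3/4)^t \| \bX_0 - \bA \|_F.
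\end{equation*}
\end{corollary}
\begin{proof}
Theorem~\ref{theorem:rip} gives the RIP with $\varepsilon = 1/10$. With $C = \| \RO \|$, we then have $\eta_0 \leq 1/5$. Repeat the induction of Section~\ref{section:proof_convergence} with the rate from Theorem~\ref{theorem:order_free}.
\end{proof}

We have $\nu \leq \mu_0^2 d r^2 n$ under the interface assumption and $\nu \leq \mu_1^{d-1} d r^2 n$ under the core assumption. The choice $p = 2n^{d(1-\beta)}$ therefore yields \eqref{eq:orders} with the constant $267\beta$. For a fixed failure probability, the factor $d^2 \log(n)$ in \eqref{eq:orders} improves to $d \log(dnr)$, because $D \leq d n r^2$.

\end{document}
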